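# Exact Compositional Sensitivity from Finitely Many Derivatives in Generic Co-Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional sensitivity analysis seeks the tangent cone of a co-design problem from local models of its blocks. We study how many derivatives these models need when the blocks consist of exact semialgebraic relations and of smooth functions that are generic, each independently of the others. For a system with $p$ system-level coordinates, composing Taylor models of order $p+1$ and taking the union over internal realizations gives the exact tangent cone at every operating point. The order does not depend on the number of blocks, their dimensions, or the wiring, and no convexity or interiority is assumed. It is optimal for Taylor models for every $p$, and optimal among all rules based on derivatives when $p$ is odd. For generic finite-constraint problems, first-order composition is exact outside a set of codimension three. It is therefore exact along the whole Pareto front of almost every query with two objectives, whereas it can fail robustly with three.

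**Index Terms:** Co-design, sensitivity analysis, tangent cones, finite determinacy, Łojasiewicz inequalities, multiobjective optimization.

## I. Introduction

Monotone co-design describes a system as an interconnection of design problems (DPs), each relating functionalities to resources [2], [3]. Bonomi et al. [1] propose to obtain the sensitivity of such a co-design problem (CDP) by composing the tangent cones of its blocks. They justify this one operation at a time, under regularity and convexity or calmness conditions. These conditions need not survive composition, and exactness for a complete system is left open. Moreover, the closures in their construction make series composition nonassociative.

Variational analysis offers exact chain rules under calmness conditions on the assembled system [4]. For definable value functions, adjoint methods recover the gradient almost everywhere under a qualification condition [5]. At the remaining points, first-order data can be insufficient: the directional derivative of an optimal value may depend on second derivatives of the constraints [6], [7]. Thus an exact calculus must use more than tangent cones. How much more does it need, and does the amount grow with the system?

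Singularity theory addresses related questions through the classification of generic parametric programs [8] and through finite determinacy [9], [10]. There, every function may be perturbed in every variable. A block of a CDP depends only on its own variables, so a CDP is far from generic in that sense. We show that a bound independent of the size of the system nevertheless holds.

### A. Problem setup

Let $z\in\mathbb R^p$, $p\ge1$, collect the system-level functionalities, parameters, and resources. Let $x$ collect the interconnection and implementation variables. The vector $w=(z,x)$ ranges over a compact box $\Omega\subset\mathbb R^n$ with nonempty interior.

The blocks contain *black boxes* $g=(g_1,\dots,g_m)$. Each $g_j$ is a $C^\infty$ function of a nonempty set $S_j$ of coordinates, called its *scope*. All remaining relations form a closed semialgebraic set $\Pi\subseteq\Omega\times\mathbb R^m$. The feasible configurations and the system-level DP are

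$$X(g)=\{w\mid (w,g(w))\in\Pi\},\qquad D(g)=\{z\mid \exists x:(z,x)\in X(g)\}.$$

We call $\Omega$, $\Pi$, and the scopes the *architecture*. It is never perturbed or approximated.

A *realization* of an operating point $\tilde z\in D(g)$ is a point $\rho=(\tilde z,\tilde x)\in X(g)$. We write $\mathcal M(\tilde z)$ for the set of realizations. The variations available at $\rho$ form the cone

$$C_\rho(g)=\Big\{\lim_i \tfrac{z_i-\tilde z}{t_i}\ \Big|\ t_i\downarrow0,\ (z_i,x_i)\in X(g),\ (z_i,x_i)\to\rho\Big\}.$$

Let $g^k_\rho$ be the Taylor polynomial of $g$ of order $k$ at $\rho$, and put $C^k_\rho=C_\rho(g^k_\rho)$. We say that *order $k$ is exact at $\tilde z$* if

$$T_{D(g)}(\tilde z)=\bigcup_{\rho\in\mathcal M(\tilde z)}C^k_\rho. \tag{1}$$

Adding the ordering cone to both sides gives the tangential DP of [1]. The Taylor models are composed as ordinary relations, without closures, so the order of composition is immaterial.

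### B. Main results

The term *generic* refers to independent perturbations of the black boxes within their scopes (Definition 2.2).

**C1.** For every architecture and generic $g$, order $p+1$ is exact at every operating point. Order $k\le p$ is exact outside a set of dimension at most $p-k$ (Theorem 4.1). For almost every query with $q$ objectives, order $q+1$ is exact along the whole Pareto front (Corollary 4.2).

**C2.** The main tool is a Łojasiewicz-type inequality that measures each black box by the displacement of its own variables. Generically, its exponent is at most $p$ (Theorem 3.3). The exponent of an ordinary error bound can be exponentially worse (Remark 6.2).

**C3.** For generic finite-constraint CDPs, order one is exact outside a set of dimension at most $p-3$ (Theorem 5.1). This gives a generic system-level commutation theorem for the composition of tangent cones.

**C4.** The order $p+1$ and the dimension $p-3$ cannot be lowered. Any rule that is generically correct for all architectures needs derivatives of order $2\lceil p/2\rceil$. Even two finite-constraint DPs in series can require order $p-\lceil\log_2p\rceil-1$ (Theorem 6.1).

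Deriving determinacy from an inequality on values and gradients follows Kuo [9]. Differentiating along families of arcs is in the spirit of Teissier's idealistic Bertini theorem [11]. The blockwise weights, and a count that uses only one variable of one black box, make the present bounds independent of the architecture.

## II. Preliminaries

### A. Notation and conventions

Norms are Euclidean, and dimension means Hausdorff dimension. A set of negative dimension is empty. The *$k$-jet* of a function at a point is the list of its derivatives of orders $0,\dots,k$. Semialgebraic manifolds are taken to be $C^\infty$.

We use quantifier elimination, semialgebraic choice, curve selection, cell decomposition, and Whitney stratification [13], [14]. We also use the following form of Sard's theorem: the image of a $C^\infty$ map of rank at most $a$ has dimension at most $a$ [15, 3.4.3].

### B. Background on monotone co-design

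A DP is a set of triples of functionalities, parameters, and resources that remains feasible when functionalities decrease or resources increase.

*Which CDPs are covered?* Suppose that each block is given by a closed semialgebraic condition on its ports, its implementation variables, and the values of its black boxes. Series, parallel, intersection, and feedback take conjunctions of these conditions and identify variables. Union takes a disjunction. Every CDP built from such blocks therefore has the form of Section I-A.

**Definition 2.1 (Finite-constraint architecture).** An architecture is *finite-constraint* if $\Pi=\Omega\times\mathbb R^m_-$, so that $X(g)=\{w\in\Omega\mid g(w)\le0\}$.

In this case, $C^1_\rho$ is the projection of the linearized feasible cone. Whenever the active gradients are independent, it is the composition of the blocks' tangent cones at $\rho$.

*Which perturbations are allowed?* Let $\mathcal P$ be the space of tuples $P=(P_1,\dots,P_m)$, where $P_j$ is a polynomial of degree at most $p+1$ in the variables $S_j$.

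**Definition 2.2 (Genericity).** A property holds for *generic* $g$ if it holds on a set $\mathcal U$ that is open in the $C^{p+2}(\Omega)$ topology and such that, for every $g$, we have $g+P\in\mathcal U$ for almost every $P\in\mathcal P$.

Such sets are dense and stable under finite intersections. Our positive results do not use the order structure. If the constraints of a finite-constraint CDP are strictly monotone in the ordered variables of their scopes, small perturbations again define DPs.

Define the jet map $jg(\rho)=(\rho,g^{p+1}_\rho)\in\mathbb R^n\times\mathcal P$.

**Lemma 2.3 (Transversality).** *Given finitely many semialgebraic submanifolds of $\mathbb R^n\times\mathcal P$, for generic $g$ the map $jg$ is transverse to all of them at every point of $\Omega$.*

*Proof.* Choose a Whitney stratification of $\mathbb R^n\times\mathcal P$ in which each given manifold is a union of strata. The map $(\rho,P)\mapsto j(g+P)(\rho)=(\rho,g^{p+1}_\rho+P)$ is a submersion. By parametric transversality, $j(g+P)$ is transverse to every stratum for almost every $P$. Transversality to all strata is an open condition, by Whitney's condition (a) and compactness of $\Omega$. ∎

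### C. Background on variational analysis

We write $T$, $\widehat N$, and $N$ for the tangent, regular normal, and limiting normal cones [12]. A regular normal at a point is orthogonal to every $C^1$ curve passing through that point within the set. We use two calculus rules.

- Let $F$ be smooth and $Z=F^{-1}(\Pi)$. If $\nabla F^\top$ annihilates no nonzero element of $N_\Pi$ at the point considered, then $N_Z\subseteq\nabla F^\top N_\Pi$ there [12, Theorem 6.14].
- At a local minimizer of a finite convex function $\phi$ over a closed set $Z$, we have $0\in\partial\phi+N_Z$ [12, Theorem 8.15].

**Lemma 2.4 (Qualification in all variables).** *For generic $g$ and every $\rho\in X(g)$,*

$$(\nu,\lambda)\in N_\Pi(\rho,g(\rho)),\quad \nu+\nabla g(\rho)^\top\lambda=0\quad\Longrightarrow\quad(\nu,\lambda)=0. \tag{2}$$

*Proof.* Pull back a Whitney stratification of $\Pi$ by the submersion $(\rho,P)\mapsto(\rho,P(\rho))$ and apply Lemma 2.3. The graph of $g$ is then transverse to the strata of $\Pi$. By condition (a), a limiting normal is orthogonal to the stratum through its base point. The equation in (2) makes it orthogonal to the graph as well, so it vanishes. ∎

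Condition (2) allows $z$ to vary. It does not prevent degeneracy of the system in $x$ at fixed $z$, which we study next.

## III. A blockwise Łojasiewicz inequality

Given $\rho=(\tilde z,\tilde x)$, write $R_j=\|(w-\rho)_{S_j}\|$, with the convention $R_j^0=1$.

**Definition 3.1 (Blockwise inequality).** Let $e\in\{0,\dots,p\}$. We say that $g$ satisfies $(\mathrm L_e)$ at $\rho\in X(g)$ if there is $c>0$ such that

$$\sum_j|\lambda_j|R_j^{e}\le c\Big(\sum_j|\lambda_j|\,|\eta_j-g_j(w)|+\|v_z\|\,\|z-\tilde z\|+\|v_x\|\Big) \tag{3}$$

for all $(w,\eta)\in\Pi$ near $(\rho,g(\rho))$ and all $(\nu,\lambda)\in\widehat N_\Pi(w,\eta)$. Here $v=(v_z,v_x)=\nu+\nabla g(w)^\top\lambda$.

By passing to limits, (3) then also holds for limiting normals.

**Lemma 3.2 (Dependence on jets).** *Suppose that $g$ satisfies $(\mathrm L_e)$ at $\rho$. Let $h$ be smooth, with the same scopes and with zero $(e+1)$-jet at $\rho$. Then all $g+\kappa h$, $|\kappa|\le1$, satisfy $(\mathrm L_e)$ at $\rho$, with a common constant and neighborhood.*

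*Proof.* We have $|h_j|+\|\nabla h_j\|=O(R_j^{e+1})$. The right side of (3) therefore changes by $O(\sum_j|\lambda_j|R_j^{e+1})$. Near $\rho$, this is at most half of the left side. ∎

**Theorem 3.3 (Generic exponent).** *Fix an architecture. For generic $g$ and every $e\in\{0,\dots,p\}$, the operating points having a realization at which $(\mathrm L_e)$ fails form a set of dimension at most $p-e-1$. In particular, $(\mathrm L_p)$ holds at every point of $X(g)$.*

*Proof.* Let $B$ be the set of $(\rho,P)\in\mathbb R^n\times\mathcal P$ such that $\rho\in X(P)$ and $P$ violates $(\mathrm L_e)$ at $\rho$. This set is semialgebraic. By Lemma 3.2, $g$ violates $(\mathrm L_e)$ at $\rho$ exactly when $jg(\rho)\in B$. Let $H_\rho\subset\mathcal P$ be the subspace of tuples with zero $p$-jet at $\rho$.

*Step 1: Tangent spaces of $B$.* We show that $B$ is a finite union of semialgebraic manifolds $M$ with the following property. At each $(\rho,P)\in M$, there is a subspace $E\subset\mathcal P$ of dimension $e+1$, with $E\cap H_\rho=\{0\}$, such that

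$$(\dot\rho,\dot P)\in T_M(\rho,P),\quad \dot\rho_z=0,\quad \dot P\in E\oplus H_\rho\quad\Longrightarrow\quad \dot P\in H_\rho. \tag{4}$$

By induction on dimension, it suffices to prove this outside a lower-dimensional semialgebraic subset of any semialgebraic manifold $M\subseteq B$.

Denote the left side of (3), written for $P$, by $\mathsf A$, and the bracket on the right by $\mathsf B$. For $(\rho,P)\in M$ and $s\in(0,1)$, choose semialgebraically a point $(w,\eta)\in\Pi$ within distance $s$ of $(\rho,P(\rho))$, and a regular normal $(\nu,\lambda)$ there, such that

$$\mathsf B<s\,\mathsf A.$$

Put $\gamma_j=\eta_j-P_j(w)$. Apply Lemma A.1, in semialgebraic charts of $M$, to each $\gamma_j$ and each coordinate of $w-\rho$. Fix $(\rho,P)$ outside the resulting exceptional sets.

Let a dot denote differentiation, at fixed $s$, along a tangent vector $(\dot\rho,\dot P)$ with $\dot\rho_z=0$. As $s\downarrow0$, Lemma A.1 gives

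$$\dot\gamma_j=O(|\gamma_j|),\qquad \dot z=O(\|z-\tilde z\|),\qquad \dot x=O(1).$$

The point $(w,\eta)$ moves within $\Pi$, so its velocity is orthogonal to $(\nu,\lambda)$. Since $\dot\eta=\dot\gamma+\dot P(w)+\nabla P(w)\dot w$, we obtain

$$\lambda^\top\dot P(w)=-v^\top\dot w-\lambda^\top\dot\gamma=O(\mathsf B)=o(\mathsf A). \tag{5}$$

Choose a sequence $s\downarrow0$ along which a fixed index $j$ maximizes $|\lambda_j|R_j^e$, and a fixed $i\in S_j$ maximizes $|w_i-\rho_i|$ over $S_j$. These choices do not depend on the tangent vector. Let $E$ consist of the tuples whose $j$th entry is a polynomial of degree at most $e$ in $w_i$ and whose other entries vanish.

Suppose that $\dot P=Q+H$, with $Q\in E$ and $H\in H_\rho$. Then $\lambda^\top H(w)=O(\sum_l|\lambda_l|R_l^{p+1})=o(\mathsf A)$. Since $\mathsf A>0$, we have $\lambda_j\ne0$, and (5) yields

$$Q_j(w_i)=o(|w_i-\rho_i|^e).$$

For $e=0$, the constant $Q_j$ is therefore zero. For $e\ge1$, positivity of $\mathsf A$ gives $w_i\neq\rho_i$, while $w_i\to\rho_i$. A polynomial of degree at most $e$ with this decay is again zero. This proves (4).

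*Step 2: Counting system-level coordinates.* By Lemma 2.3, assume that $jg$ is transverse to the manifolds of Step 1. Suppose that $jg(\rho)\in M$.

Differentiating a Taylor polynomial with respect to its base point gives a telescoping sum. The derivative of $g^{p+1}_\rho$ in the direction $\dot\rho$ is thus the polynomial

$$w\mapsto\tfrac1{(p+1)!}\,\nabla^{p+2}g(\rho)[\dot\rho,w-\rho,\dots,w-\rho],$$

which belongs to $H_\rho$.

Let $W$ be the space of tangent vectors $(\dot\rho,\dot P)$ to $M$ with $\dot P\in E\oplus H_\rho$. By transversality and the preceding observation, the map $W\to E$ taking the $E$-component is surjective. By (4), it factors through $\dot\rho_z$. We obtain a linear surjection

$$\{\dot\rho_z\mid(\dot\rho,\dot P)\in W\}\longrightarrow E$$

from a subspace of $\mathbb R^p$. Hence $e+1\le p$, which excludes $e=p$.

For $e<p$, the kernel of this surjection has dimension at most $p-e-1$. It contains the $z$-component of every tangent vector to $(jg)^{-1}(M)$, because such vectors have $\dot P\in H_\rho$. The projection of this manifold to $\mathbb R^p$ therefore has rank at most $p-e-1$ wherever $jg$ is transverse to $M$. Sard's theorem completes the proof. ∎

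## IV. Exact system-level sensitivity

The blockwise inequality lets us transfer feasible configurations between a CDP and its Taylor model. The change in $z$ must be small relative to $\|z-\tilde z\|$, even when the internal variables have moved much farther.

**Theorem 4.1 (Exact composition of Taylor models).** *Fix an architecture and let $g$ be generic. For each $k\ge1$ there is a set $Z_k\subset\mathbb R^p$ of dimension at most $p-k$, empty if $k\ge p+1$, such that the following hold for every $\tilde z\in D(g)\setminus Z_k$ and every $\rho\in\mathcal M(\tilde z)$.*

*(i) Let $\hat g$ be smooth, with the same scopes and the same $k$-jet at $\rho$ as $g$. There is $c>0$ such that every $w'\in X(g)$ near $\rho$ admits $w''\in X(\hat g)$ with*

$$\|x''-x'\|\le c\|w'-\rho\|^2,\qquad \|z''-z'\|\le c\|w'-\rho\|^2\,\|z'-\tilde z\|. \tag{6}$$

*The same holds with $g$ and $\hat g$ exchanged.*

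*(ii) We have $C_\rho(g)=C^k_\rho$, and order $k$ is exact at $\tilde z$.*

*Proof.* Put $e=\min\{k-1,p\}$, and let $Z_k$ be the exceptional set of Theorem 3.3. We also assume (2).

*Item (i).* Set $h=\hat g-g$ and

$$Z=\{(w,\kappa)\mid(w,g(w)+\kappa h(w))\in\Pi\}.$$

We first estimate the normals to $Z$ for $w$ near $\rho$ and $|\kappa|\le1$. Since $h(\rho)=0$, $\nabla h(\rho)=0$, and $N_\Pi$ has closed graph, condition (2) holds for $g+\kappa h$ at these points. Every $(v,\beta)\in N_Z(w,\kappa)$ thus has the form

$$v=\nu+\nabla(g+\kappa h)(w)^\top\lambda,\qquad \beta=\lambda^\top h(w),$$

with $(\nu,\lambda)$ a limiting normal to $\Pi$. Apply (3) to $g+\kappa h$, using Lemma 3.2. The first term on its right side is zero. Since $h_j=O(R_j^{e+2})$, there is $c_0>0$ such that

$$|\beta|\le c_0\|w-\rho\|^2\big(\|v_z\|\,\|z-\tilde z\|+\|v_x\|\big). \tag{7}$$

Take $w'\in X(g)$ with $\varepsilon=\|w'-\rho\|$ small. If $\varepsilon=0$, choose $w''=\rho$. Otherwise, fix $t>0$ with $\|z'-\tilde z\|\le t\le\varepsilon$, put $c=16c_0$, and define

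$$\psi(w)=\max\Big\{\frac{\|x-x'\|}{c\varepsilon^2},\ \frac{\|z-z'\|}{c\varepsilon^2t}\Big\}.$$

Let $(w,\kappa)$ minimize $\psi(w)-\kappa$ over the compact set $Z\cap\{|\kappa|\le1\}$. Comparison with $(w',0)$ gives $0\le\psi(w)\le\kappa\le1$. For small $\varepsilon$, it follows that $\|w-\rho\|\le2\varepsilon$ and $\|z-\tilde z\|\le2t$.

Suppose that $\kappa<1$. Optimality gives $(v,1)\in N_Z(w,\kappa)$ with $-v\in\partial\psi(w)$. The latter inclusion implies

$$c\varepsilon^2\big(t\|v_z\|+\|v_x\|\big)\le1.$$

Then (7) yields $1\le8c_0/c=1/2$, a contradiction. Hence $\kappa=1$, so $w\in X(\hat g)$ and $\psi(w)\le1$.

Choosing $t=\|z'-\tilde z\|$ proves (6) when $z'\ne\tilde z$. When $z'=\tilde z$, let $t\downarrow0$ and use compactness. Both (2) and $(\mathrm L_e)$ also hold for $\hat g$ at $\rho$, so the two models can be exchanged.

*Item (ii).* Apply item (i) with $\hat g=g^k_\rho$. By (6), a sequence defining an element of either $C_\rho(g)$ or $C^k_\rho$ transfers to the other model, with the same limit of difference quotients. Finally, compactness of $X(g)$ gives $T_{D(g)}(\tilde z)=\bigcup_\rho C_\rho(g)$. ∎

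A query with $q$ objectives prescribes $p-q$ system-level coordinates and returns the feasible values of the other $q$.

**Corollary 4.2 (Queries and regularity).** *Fix an architecture and let $g$ be generic.*

*(i) For almost every value of the prescribed coordinates, order $q+1$ is exact at every point returned by the query. This includes variations of the prescribed coordinates.*

*(ii) At every $\tilde z\in D(g)$, each tangent direction $\delta z$ is realized by feasible points $\tilde z+t\,\delta z+o(t)$ for all small $t>0$. Thus all system-level queries are protodifferentiable in the sense of [1].*

*Proof.* The set $Z_{q+1}$ has dimension less than $p-q$, so its projection to the prescribed coordinates is null. For item (ii), choose $\rho$ with $\delta z\in C^{p+1}_\rho$. The point $(0,\delta z,\tilde x)$ lies in the closure of the semialgebraic set

$$\{(t,u,x)\mid t>0,\ (\tilde z+tu,x)\in X(g^{p+1}_\rho)\}.$$

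Select a semialgebraic curve in this set converging to that point, parametrize it by $t$, and transfer its points by (6). ∎

## V. When first-order models suffice

For finite-constraint CDPs, the union over realizations compensates for some of the information lost by linearization. This improves the bound of Theorem 4.1 for $k=1$ by two dimensions.

**Theorem 5.1 (First-order commutation).** *Fix a finite-constraint architecture. For generic $g$, order one is exact outside a set of dimension at most $p-3$. In particular, it is exact everywhere if $p\le2$. For any $p$, it is exact at every point returned by almost every query with at most two objectives.*

The conclusion extends to CDPs with union compositions by applying it to each of the finitely many choices of branches. We begin with systems whose gradients have a single dependency.

**Lemma 5.2 (Corank-one alternative).** *Let $G(\xi,x)$ be a $C^1$ vector function with $G(0,0)=0$. Suppose that the left kernel of $\nabla_xG(0,0)$ is one-dimensional. Then at least one of the following holds.*

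*(a) There are points $x$ arbitrarily close to $0$ with $G(0,x)<0$ componentwise.*

*(b) The left kernel is spanned by some $\lambda\ge0$, and $\lambda^\top\nabla_\xi G(0,0)\xi\le o(\|\xi\|)$ as $(\xi,x)\to0$ subject to $G(\xi,x)\le0$.*

*Proof.* If the left kernel contains no nonzero nonnegative vector, Gordan's alternative gives (a). Otherwise, choose $\lambda\ge0$ in it with $\lambda^\top\mathbf 1=1$.

If (b) fails, there are $\varepsilon>0$ and feasible points $(\xi,x)\to0$ such that $b=\nabla_\xi G(0,0)\xi$ satisfies $\lambda^\top b\ge\varepsilon\|\xi\|>0$. The range of $\nabla_xG(0,0)$ is $\lambda^\perp$. We can therefore solve $\nabla_xG(0,0)u=b-(\lambda^\top b)\mathbf 1$ with $u=O(\|\xi\|)$. Continuous differentiability gives

$$G(0,x+u)=G(\xi,x)-(\lambda^\top b)\mathbf 1+o(\|\xi\|)<0,$$

which proves (a). ∎

*Proof of Theorem 5.1.* Write all inequalities as rows $G_j\le0$, including the box constraints, whose scopes are singletons. By Lemma 2.3, applied to each face of $\Omega$ and each set of active black boxes, the active gradients with respect to $w$ are generically independent at every feasible point. Hence $C^1_\rho\subseteq T_{D(g)}(\tilde z)$ for every realization.

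For the converse, fix $\rho$ and $\delta z\in C_\rho(g)$. Let $\Lambda$ be the space of linear dependencies among the active gradients with respect to $x$. We discard three sets of operating points, each of dimension at most $p-3$. For the remaining points, we find a realization $\rho'$ with $\delta z\in C^1_{\rho'}$.

*Step 1: Reduction to $\dim\Lambda=2$.* On the manifold where the active rows vanish, the projection to $z$ has rank $p-\dim\Lambda$. Let $\Sigma$ be the set of points of this manifold where $\dim\Lambda\ge3$. Sard's theorem, in the form that applies to the points of rank at most $p-3$ of a $C^\infty$ map [15, 3.4.3], shows that the image of $\Sigma$ has dimension at most $p-3$. We discard this image for every active set.

If $\dim\Lambda=0$, then $C^1_\rho=\mathbb R^p$. If $\dim\Lambda=1$, apply Lemma 5.2 with $\xi=z-\tilde z$. Case (a) gives a realization with no active row. Case (b) gives $\delta z\in C^1_\rho$ by Farkas' lemma.

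*Step 2: Classes of rows.* Suppose that $\dim\Lambda=2$. Choose vectors $\mu_j\in\mathbb R^2$ such that

$$\Lambda=\{(\ell^\top\mu_j)_j\mid\ell\in\mathbb R^2\}.$$

Let $J_0$ be the set of active rows with $\mu_j\ne0$, and let $J_1$ contain the other active rows. Partition $J_0$ into $A\ge2$ classes according to the line spanned by $\mu_j$.

Let $V_0$ be the set of internal variables in the scopes of $J_0$. Call such a variable *shared* if it occurs in at least two classes, and *private* otherwise. Let $Y$ be the set of shared variables.

The gradients of class $\alpha$ with respect to its private variables have a space of dependencies of some dimension $c_\alpha\ge1$. The space $\Lambda$ is obtained from the direct sum of these spaces by imposing $|Y|$ equations. Therefore

$$A\le\sum_\alpha c_\alpha\le|Y|+2. \tag{8}$$

*Step 3: Two further exceptional sets.* Fix $J_0$ and its partition. The tuples $\mu$ with this pattern form a set of dimension $|J_0|+A$. For fixed $\mu$, consider the conditions

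$$G_j(\rho)=0\quad(j\in J_0),\qquad \sum_{j\in J_0}\mu_j\,\partial_iG_j(\rho)=0\quad(i\in V_0). \tag{9}$$

When solvable, they have codimension $|J_0|+|V_0|+|Y|$ in the jet space. Indeed, values and partial derivatives of black boxes are independent coordinates, and an active box row fixes one coordinate of $\rho$. The vector equation for $i$ has rank one for a private variable and rank two for a shared variable. At most one box row occurs in it, and solvability places that row's vector $\mu_j$ in the span of the others.

The group $GL_2$ acts freely on the tuples $\mu$ and preserves (9). The semialgebraic set of jets satisfying (9) for some $\mu$ thus has codimension at least

$$|V_0|+|Y|-A+4. \tag{10}$$

We consider two cases.

- Suppose that $|Y|\ge A-1$. Then (10) is at least $|V|+3$, where $V=V_0$.
- Suppose that $|Y|=A-2$, and that the gradients of $J_1$ with respect to the internal variables outside $V_0$ are dependent. Let $J_2$ be the support of a dependency, and let $V_2$ contain the internal variables of $J_2$ outside $V_0$. A fixed dependency imposes $|J_2|+|V_2|$ further conditions, and has $|J_2|-1$ parameters up to scale. The codimension is again at least $|V|+3$, now with $V=V_0\cup V_2$.

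In both cases, Lemma 2.3 gives the same lower bound on the codimension of the corresponding subset of $\Omega$. Membership in this subset depends only on $(z,x_V)$. Its projection to these coordinates, and hence to $z$, has dimension at most $p-3$. We discard these projections for all of the finitely many patterns.

By (8), we may now assume that $|Y|=A-2$, that every $c_\alpha$ equals one, and that the rows of $J_1$ have independent gradients in the internal variables outside $V_0$.

*Step 4: Construction of $\rho'$.* Apply Lemma 5.2 to each class, with $\xi$ the displacement of $(z,x_Y)$ and with the private variables in the role of $x$. For every class satisfying (a), move its private variables slightly so that all its rows become strict. Then move the variables outside $V_0$ so that all rows of $J_1$ become strict, using the implicit function theorem.

This gives a realization $\rho'$ of $\tilde z$. Its active rows are those of the remaining classes. These classes satisfy (b), and their gradients are unchanged.

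Suppose that $\delta z\notin C^1_{\rho'}$. Farkas' lemma gives $\lambda\in\Lambda$, with $\lambda\ge0$, supported on the remaining classes and satisfying

$$\sum_j\lambda_j\nabla_zG_j(\rho)^\top\delta z>0. \tag{11}$$

Let $I$ be the set of classes on which $\lambda$ is nonzero. Distinct classes span distinct lines, so $|I|\ge A-1$. For $\alpha\in I$, let $(b_\alpha,a_\alpha)$ be the gradient of $\sum_{j\in\alpha}\lambda_jG_j$ at $\rho$ with respect to $(z,x_Y)$.

The vectors $a_\alpha$ sum to zero. Each dependency among them defines an element of $\Lambda$ supported on $I$. Their dependencies therefore have dimension at most two if $|I|=A$, and at most one if $|I|=A-1$. Hence they have rank $A-2=|Y|$, and $\max_\alpha a_\alpha^\top u\ge c\|u\|$ for some $c>0$ and all $u\in\mathbb R^Y$.

Along a feasible sequence defining $\delta z$, alternative (b) gives

$$b_\alpha^\top\Delta z+a_\alpha^\top\Delta x_Y\le o(\|\Delta z\|+\|\Delta x_Y\|),\qquad\alpha\in I,$$

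where $\Delta$ denotes displacement from $\rho$. It follows that $\Delta x_Y=O(\|\Delta z\|)$. Summing over $I$ now gives $\sum_\alpha b_\alpha^\top\delta z\le0$, contrary to (11). Thus $\delta z\in C^1_{\rho'}$.

The assertion about queries follows by projection, as in Corollary 4.2. ∎

## VI. Examples and lower bounds

A *rule of order $k$* is any map that returns a cone from the following data: the architecture, the operating point, all its realizations, and the $k$-jets of $g$ at each of them. It is *generically correct* if, for generic $g$, it returns $T_{D(g)}(\tilde z)$ at every operating point.

**Theorem 6.1 (Sharpness).**

*(i) For every $p\ge1$, there are a CDP architecture and a nonempty open set of $g$ for which no order $k\le p$ is exact at some operating point.*

*(ii) For every $p\ge1$, there is a CDP architecture for which every generically correct rule has order at least $2\lceil p/2\rceil$.*

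*(iii) Let $k\ge2$ be even and $p\ge k+\lceil\log_2k\rceil$. There is a series architecture of two finite-constraint DPs for which every generically correct rule has order at least $k$.*

*(iv) There is a nonempty open set of such series CDPs, with three system-level resources, for which order one fails at a Pareto-minimal point. For every $p\ge3$, the dimension $p-3$ in Theorem 5.1 is attained on a nonempty open set of CDPs.*

We prove the theorem through two examples. System-level coordinates on which nothing depends can always be added, so it suffices to treat the smallest relevant $p$.

### A. A pinned quantity: items (i) and (ii)

Let all variables range over $[-1,1]$. Consider the DP

$$\{(f,\theta,r)\mid\exists y:\ f\le g(\theta,y)\le r\},$$

placed in series between the exact DPs $\{f\ge0\}$ and $\{r\le0\}$. The system-level coordinates are $\theta\in\mathbb R^p$, and feasibility means that $g(\theta,y)=0$ for some $y$. This architecture is not finite-constraint, since one black box occurs in two inequalities.

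For $\sigma=\pm1$, put

$$g^\sigma(\theta,y)=\sigma y^{p+1}+\sum_{i=0}^{p-1}\theta_iy^i.$$

The equations $\partial_y^ig=0$, $0\le i\le p$, have an invertible Jacobian at the origin for $g=g^\sigma$. For every $g$ near $g^\sigma$, they have a unique nearby solution $(\tilde\theta,\tilde y)$, depending continuously on $g$. By compactness, all zeros of $g(\tilde\theta,\cdot)$ are near the origin, where $\sigma\partial_y^{p+1}g>0$. Thus $\tilde\theta$ has a unique realization.

Let $b=\nabla_\theta g(\tilde\theta,\tilde y)\ne0$. By the intermediate value theorem, every $\delta\theta$ with $\sigma b^\top\delta\theta<0$ is tangent to $D(g)$. A Taylor polynomial of order $1\le k\le p$ vanishes identically at $\theta=\tilde\theta$. It therefore equals $b^\top(\theta-\tilde\theta)+o(\|\theta-\tilde\theta\|)$ near the realization, and $C^k_\rho\subseteq b^\perp$. This proves (i).

For odd $p$, we have $\sigma g(\tilde\theta,\cdot)\ge0$ near $\tilde y$, so the tangent cone is exactly $\{\sigma b^\top\delta\theta\le0\}$. The map

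$$g\longmapsto g-2(y-\tilde y(g))^{p+1} \tag{12}$$

is a homeomorphism between neighborhoods of $g^+$ and $g^-$. It preserves the operating point, its realization, and the $p$-jet there, but changes the tangent cone. Every open dense set contains a pair related by (12). Hence no rule of order $p$ is generically correct. For even $p$, use the example with $p-1$ coordinates. This proves (ii).

### B. Two blocks in series: items (iii) and (iv)

Fix an even $k\ge2$ and an integer $L$ with $2^L\ge k$. All variables range over $[-\frac12,\frac12]$.

The first DP has resources $(a_i,b_i)$, $0\le i<L$, and constraints $e_i:=a_i+b_i\ge0$. Put $y_i=(a_i-b_i)/2$. The second DP has these pairs as functionalities. Its $k+L$ resources are $r_0,\dots,r_{k-2}$, $s_1,\dots,s_L$, and $y_L$. Its constraints are

$$
\begin{aligned}
G_0&=\sigma y_0^k-\sum_{i=0}^{k-2}r_i(1+y_0)^i+Ke_0\le0,\\
G_i&=y_{i-1}^2-s_i(1+y_{i-1})-y_i+K(e_{i-1}+e_i)\le0,\qquad1\le i\le L,
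\end{aligned}
$$

where $e_L=0$. Each scope consists of the ports appearing in the constraint. For large $K$, all constraints are strictly monotone in their scopes, so nearby models are also DPs.

For a nearby model, let $e_i\ge0$ denote the perturbed constraint of the first block, and use $(y_i,e_i)$ as local coordinates on each pair. Consider the equations

$$e=0,\qquad \partial_{y_0}^iG_0=0\quad(0\le i<k),\qquad G_i=\partial_{y_{i-1}}G_i=0\quad(1\le i\le L).$$

Their nominal linearization determines successively $e$, $y_0$, $r$, $s_1$, $y_1,\dots,s_L,y_L$. They therefore have a unique solution $\rho=(\tilde z,\tilde x)$ near the origin, depending continuously on the model.

*The realization is unique.* At $\tilde z$, the function $G_L$ increases strictly with $e_{L-1}$. For $e_{L-1}=0$, it is strictly convex in $y_{L-1}$, with minimum zero. Hence $e_{L-1}=0$ and $y_{L-1}=\tilde y_{L-1}$. Repeating this argument for $G_{L-1},\dots,G_1$ fixes all internal variables. The argument is global for the nominal model, and compactness confines the realizations of nearby models to the coordinate neighborhood.

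All the $G_i$ are active at $\rho$, and each resource strictly decreases one of them. Uniqueness therefore implies that $\tilde z$ is Pareto-minimal.

*The tangent cone depends on $\sigma$.* For $\sigma=+1$, we have $G_0(\tilde z,x)\ge0$ whenever $x$ is near $\tilde x$ and $e\ge0$. Every tangent direction thus satisfies

$$\nabla_rG_0(\rho)^\top\delta r\le0. \tag{13}$$

For $\sigma=-1$, keep $e=0$ and $s=\tilde s$, put $y_0=\tilde y_0+\tau$, and solve $G_i=0$ successively for $y_i$. Then

$$y_i-\tilde y_i=O(\tau^{2^i}),\qquad\text{so}\qquad y_L-\tilde y_L=O(\tau^k).$$

The constraint $G_0\le0$ permits $r_0=\tilde r_0-\tau^k/2$, with the other $r_i$ fixed. Dividing by $\tau^k$ and passing to a subsequence gives a tangent direction that violates (13).

Subtracting $2(y_0-\tilde y_0)^k$ from $G_0$ pairs the two neighborhoods and preserves the $(k-1)$-jets at the unique realization. The argument following (12) now proves (iii).

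For either sign, $\partial_{y_0}G_0(\rho)=0$, so all of $C^1_\rho$ satisfies (13). Order one therefore fails throughout the neighborhood with $\sigma=-1$. Taking $k=2$ and $L=1$ gives three resources. Adding $p-3$ unused parameters proves the remaining assertion of (iv). ∎

The case $k=2$ is a robust co-design version of the classical curvature effect discussed in [6], [7].

**Remark 6.2 (Why the weights are blockwise).** Take $k=2$, $L=p-2$, and $\sigma=-1$. The internal configurations just constructed violate the constraints at $\tilde z$ by only $O(\tau^{2^{p-2}})$, although their distance from the unique realization is of order $\tau$. This persists under perturbation. Comparing Taylor remainders with a single error bound for the whole system would thus require exponentially many derivatives.

## VII. Conclusion

For generic smooth blocks in a fixed semialgebraic architecture, the number of derivatives needed for exact sensitivity is bounded in terms of the system-level interface alone. Order $p+1$ suffices everywhere, and order $q+1$ suffices for almost every query with $q$ objectives. In the generic finite-constraint setting, composing tangent cones suffices for almost every query with two objectives, and this can fail with three.

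The results require independent perturbations, so they do not cover black boxes constrained to be identical. As in [1], the formula uses all internal realizations. Each cone $C^k_\rho$ can be obtained by quantifier elimination, but we make no claim of efficiency. For even $p$, it remains open whether a rule other than Taylor composition can achieve order $p$.

## Appendix A. Derivatives of semialgebraic families

The following is a standard consequence of Puiseux expansions with parameters. We include a direct proof.

**Lemma A.1 (Logarithmic derivatives).** *Let $U\subseteq\mathbb R^a$ be open and semialgebraic, and let $\phi:U\times(0,1)\to\mathbb R$ be semialgebraic. For every $u$ outside a semialgebraic set of dimension less than $a$, the function $\phi$ is $C^1$ near $(u,s)$ for all small $s>0$, and*

$$\|\nabla_u\phi(u,s)\|=O(|\phi(u,s)|)\qquad(s\downarrow0).$$

*Proof.* By cell decomposition, after removing a lower-dimensional subset of $U$, we may work on finitely many sets

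$$\{(u,s)\mid u\in U',\ 0<s<\varepsilon(u)\},$$

where $U'$ is open and $\varepsilon$ is positive and continuous. On each of them, $\phi$ is $C^1$, and $\phi$ and its partial derivatives have constant signs. There is nothing to prove if $\phi=0$.

Otherwise, $\phi(u,s)\sim c(u)s^{\alpha(u)}$ with $c(u)\ne0$ and $\alpha(u)$ rational. The functions $\phi(u,\cdot)$ satisfy nonzero polynomial equations of bounded degree. Their Newton polygons show that $\alpha$ takes finitely many values.

For each $i$, the quotient $\partial_{u_i}\phi/\phi$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. The set of $u$ where this limit is infinite is semialgebraic. If it had interior, it would contain a segment parallel to the $i$th axis. Integrating the quotient between any two distinct points $u,u'$ of this segment, and applying Fatou's lemma, would give

$$\big|\log|\phi(u',s)|-\log|\phi(u,s)|\big|\to\infty.$$

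Then $\alpha$ would be injective on the segment, which is impossible. The limit is therefore finite outside a set of dimension less than $a$. ∎
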